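\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\cd}{\overset{d}{\rightarrow}}
\newcommand{\cp}{\overset{p}{\rightarrow}}
\newcommand{\bP}{{\bf P}}
\newcommand{\bx}{\boldsymbol{\xi}}
\newcommand{\be}{\boldsymbol{\eta}}
\newcommand{\D}{{\cal D}}
\newcommand{\ii}{{\rm i}}
\newcommand{\Var}{{\rm Var}}
\allowdisplaybreaks

\begin{document}

\title{Exact Order of the Normal Approximation in the Two-Sample Problem for Sparse High Dimensional Multinomial Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Plunkett and Park (2017) proved, under four conditions, that an estimator of the squared Euclidean distance between two multinomial probability vectors is asymptotically normal. We determine the Kolmogorov error of this approximation up to a constant factor. The result holds for all sample sizes, all dimensions and all probability vectors with bounded signal-to-noise ratio, and hence under every null hypothesis. The error contains an explicit lattice term which depends on the difference of the sample sizes. We also prove a Berry--Esseen bound which holds under every alternative, and we replace the four conditions by necessary and sufficient ones.
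\end{abstract}

\section{Introduction}

We observe independent count vectors ${\bf N}_c=(N_{c1},\ldots,N_{ck})$, $c=1,2$, where ${\bf N}_c$ is multinomial with $n_c$ trials and probability vector $\bP_c=(p_{c1},\ldots,p_{ck})$. The hypotheses are
\[
H_0:\bP_1=\bP_2\quad\mbox{vs.}\quad H_1:\bP_1\neq\bP_2 .
\]
The dimension $k$ may be far larger than the sample sizes, so that most cells are empty and the chi-square approximation is not available.

Plunkett and Park (2017) based a test on an estimator of the squared distance between $\bP_1$ and $\bP_2$. Their main theorem gives sufficient conditions for its asymptotic normality under $H_0$ and under local alternatives. Cai et al.\ (2024) later obtained null normality under weaker conditions. These results do not say how large the error of the normal approximation is, or when the approximation fails.

We answer both questions. Our main result is an explicit formula which bounds the error from above and from below, up to a constant, for each individual configuration $(n_1,n_2,k,\bP_1,\bP_2)$ with bounded signal-to-noise ratio. A second theorem covers alternatives of any strength.

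Section~\ref{s:existing} reviews earlier work, and Section~\ref{s:new} states the new results. They are derived in Section~\ref{s:proof} from lemmas which are proved in the Appendix. Section~\ref{s:ex} contains examples and Section~\ref{s:end} some final comments.

\section{Existing Results for Comparison of Two Multinomial Distributions}\label{s:existing}

Let $\|\cdot\|$ be the Euclidean norm, $\bx=\bP_1-\bP_2$ and $n=n_1+n_2$. Define
\[
\D=\sum_{i=1}^k\left\{\Big(\frac{N_{1i}}{n_1}-\frac{N_{2i}}{n_2}\Big)^2-\frac{N_{1i}}{n_1^2}-\frac{N_{2i}}{n_2^2}\right\},\qquad
a_i=\frac{p_{1i}}{n_1}+\frac{p_{2i}}{n_2},\qquad \sigma^2=2\sum_{i=1}^ka_i^2,
\]
and $W=(\D-\|\bx\|^2)/\sigma$. Theorem 1 of Plunkett and Park (2017) states that $W\cd N(0,1)$ under
\begin{align*}
&\mbox{Condition 1:}\quad \min(n_1,n_2)\to\infty\ \mbox{ and $n_1/n$ has a limit in }(0,1),\\
&\mbox{Condition 2:}\quad \max_ip_{ci}/\|\bP_c\|\to0\ \mbox{ for }c=1,2,\\
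&\mbox{Condition 3:}\quad n\|\bP_1+\bP_2\|^2\ \mbox{ is bounded away from }0,\\
&\mbox{Condition 4:}\quad n^2\|\bx\|^4=O(\|\bP_1+\bP_2\|^2).
\end{align*}
Given Condition 1, Condition 4 says that the signal-to-noise ratio $SNR=\|\bx\|^2/\sigma$ is bounded.

The closest later work is Cai et al.\ (2024), who treat an exactly unbiased version of $\D$ in a more general model with several groups. For two groups they allow unbalanced samples. In the present setting their conditions for null normality amount to $\max_ip_{1i}/\|\bP_1\|\to0$ and $\min(n_1,n_2)\|\bP_1\|\to\infty$. They also prove consistency and a normal limit under a particular contiguous alternative. For the one-sample analogue of $\D$, Kim (2020) obtained Poisson limits, and normal limits under weak and under strong signals.

Upper bounds on the error are known for several related classes of statistics. For sums of functions of the cell counts of one multinomial vector, see Mirakhmedov et al.\ (2014), Chen et al.\ (2021) and Mirakhmedov (2026). For kernel two-sample statistics in high dimension, see Gao and Shao (2023) and Huang et al.\ (2023). Liu et al.\ (2026) found sharp rates for degenerate $U$-statistics with a fixed kernel and distribution, where the limit is not normal. We are not aware of earlier matching upper and lower bounds for $W$, or of necessary conditions for its normality.

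Several ideas below have precedents. Two-sided bounds obtained from the leading terms of an expansion appear in Hall (1982) for independent sums and in Nourdin and Peccati (2015) for Gaussian chaos. Decrouez and Hall (2013) showed that the ratio of the sample sizes governs the lattice error for a sum of sample means. We condition Poisson variables on their totals, as in Morris (1975), and do so through the formula of Bartlett (1938), as in Mirakhmedov et al.\ (2014). Theorem~\ref{t:all} uses an inequality of Zhang (2022), which extends one of Shao and Zhang (2019).

\section{New Results for Comparison of Two Multinomial Distributions}\label{s:new}

For a random variable $Z$ let $d_K(Z)=\sup_z|P(Z\le z)-\Phi(z)|$, where $\Phi$ is the standard normal distribution function. We write $A\asymp B$ if $A/B$ is bounded away from $0$ and $\infty$. Put $m=\min(n_1,n_2)$, $a_*=\max_ia_i$, $p_*=\max_{c,i}p_{ci}$ and
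\begin{gather*}
\beta=\frac1{\sigma^3}\sum_{i=1}^ka_i^3,\qquad \rho=\frac1{\sigma^2}\sum_{i=1}^ka_i\xi_i^2,\qquad b=\frac1{m^2\sigma},\\
\epsilon=\frac{|n_1-n_2|}{n_1+n_2},\qquad x=2\pi^2(n_1-n_2)^2\,\bP_1\cdot\bP_2 .
\end{gather*}

\begin{theorem}\label{t:exact}
For every $M\ge0$ there is a constant $C_M$ such that, for all $n_1,n_2,k\ge1$ and all $\bP_1,\bP_2$ with $SNR\le M$,
\[
C_M^{-1}\min(1,\Delta)\le d_K(W)\le C_M\min(1,\Delta),\qquad\mbox{where}\quad
\Delta=\beta+\rho+b^2+b\,(\epsilon^2+e^{-x}).
\]
In particular, if $\bP_1=\bP_2=\bP=(p_1,\ldots,p_k)$, then with absolute constants
\begin{equation}\label{e:null}
d_K(W)\asymp\min\left\{1,\ \frac{\sum_ip_i^3}{\|\bP\|^3}+\frac1{m^2\|\bP\|^2}+\frac{\epsilon^2+\exp\{-2\pi^2(n_1-n_2)^2\|\bP\|^2\}}{m\|\bP\|}\right\}.
\end{equation}
\end{theorem}

\begin{remark}
The term $\beta$ is the skewness of a weighted sum of chi-square variables, and $\rho$ accounts for the variance which $\sigma^2$ omits under an alternative. The other terms come from collisions, that is, pairs of observations in the same cell. One collision changes $W$ by at most $2b$. Collisions contribute $b\epsilon^2$ to the third cumulant and $b^2$ to the fourth, and they produce the lattice error $be^{-x}$. Under Conditions 1--4 we have $b=O(\|\bP_1+\bP_2\|)=O(\beta)$; see (\ref{e:basic}) below. Thus the exact rate in the theorem of Plunkett and Park is $\beta+\rho$.
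\end{remark}

For strong alternatives the normalization has to include the variance of the linear part of $\D$. Let
\[
\tau^2=\sum_{c=1}^2\frac4{n_c}\sum_{i=1}^kp_{ci}(\xi_i-\bx\cdot\bP_c)^2,\qquad v^2=\sigma^2+\tau^2,\qquad \delta=\frac{1+mp_*}{m^2v}.
\]

\begin{theorem}\label{t:all}
There is an absolute constant $C$ such that, for all $n_1,n_2,k,\bP_1,\bP_2$,
\[
d_K\big((\D-\|\bx\|^2)/v\big)\le C\delta .
\]
If $n_1\asymp n_2$, then $(\D-\|\bx\|^2)/v\cd N(0,1)$ if and only if $\delta\to0$.
\end{theorem}

The next corollary shows that, once either Condition 1 or a bounded $SNR$ is granted, the conclusion of Plunkett and Park can be characterized completely.

\begin{corollary}\label{c:iff}
Suppose that $n_1\asymp n_2$ or that $SNR=O(1)$. Then $W\cd N(0,1)$ if and only if
\[
a_*/\sigma\to0,\qquad m^2\sigma\to\infty,\qquad \tau/\sigma\to0 .
\]
When $SNR=O(1)$, the third condition follows from the first.
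\end{corollary}

The test of Plunkett and Park rejects for large values of $T=\D/\hat\sigma$, where
\[
\hat\sigma^2=\sum_{c=1}^2\frac2{n_c^4}\sum_{i=1}^kN_{ci}(N_{ci}-1)+\frac4{n_1^2n_2^2}\sum_{i=1}^kN_{1i}N_{2i},
\]
and we set $T=0$ if $\hat\sigma=0$.

\begin{lemma}\label{l:ratio}
If $m^2\sigma\to\infty$, then $\hat\sigma^2/\sigma^2\cp1$.
\end{lemma}

Their power formula therefore needs no restriction on $n_1/n_2$ or on the $SNR$.

\begin{corollary}\label{c:power}
If $a_*/\sigma\to0$ and $m^2\sigma\to\infty$, then $P(T>z)-\Phi(SNR-z)\to0$ for every $z$.
\end{corollary}
\begin{proof}
Along subsequences with bounded $SNR$, use Corollary~\ref{c:iff} and Lemma~\ref{l:ratio}. If $SNR\to\infty$, then $v^2\le\sigma^2+4a_*\|\bx\|^2=o(\|\bx\|^4)$. Lemma~\ref{l:dec} below gives $\D/\|\bx\|^2\cp1$, so both terms tend to $1$.
\end{proof}

\section{Normal Approximation of the Statistic}\label{s:proof}

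The letters $C$ and $\kappa$ denote positive constants which may change from line to line. In the proof of Theorem~\ref{t:exact} they may depend on $M$. By symmetry we take $m=n_1\le n_2$. Put $\alpha_i=a_i/\sigma$ and $\alpha_*=a_*/\sigma$. Since $\sum_i\alpha_i^2=1/2$,
\begin{equation}\label{e:easy}
\alpha_*^3\le\beta\le\alpha_*/2,\qquad \tau^2/(4\sigma^2)\le\rho\le\alpha_*\,SNR .
\end{equation}

\subsection{General alternatives and necessary conditions}

Let $I_1,\ldots,I_n$ be the cells of the individual observations, and let $c(j)$ be the sample which contains observation $j$. Put $w_j=1/n_1$ if $c(j)=1$ and $w_j=-1/n_2$ if $c(j)=2$. Then
\begin{equation}\label{e:coll}
\D=\sum_{j\ne l}w_jw_l1\{I_j=I_l\}=\frac{2A_1}{n_1^2}+\frac{2A_2}{n_2^2}-\frac{2A_3}{n_1n_2},
\end{equation}
where $A_c=\sum_i\binom{N_{ci}}2$ for $c=1,2$ and $A_3=\sum_iN_{1i}N_{2i}$. With ${\bf e}_i$ the $i$th unit vector, let
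\[
\be_j=w_j({\bf e}_{I_j}-\bP_{c(j)}),\qquad U=\sum_{j\ne l}\be_j\cdot\be_l+2\sum_j\bx\cdot\be_j .
\]

\begin{lemma}\label{l:dec}
We have $EU=0$, $E\D=\|\bx\|^2-\sum_c\|\bP_c\|^2/n_c$,
\[
|\D-\|\bx\|^2-U|\le4a_*\qquad\mbox{and}\qquad 0\le v^2-EU^2\le8a_*(a_*+m^{-2}).
\]
In particular $E(\D-\|\bx\|^2)^2\le Cv^2$.
\end{lemma}

\begin{lemma}\label{l:stein}
If $EU^2\ge v^2/2$, then $d_K(U/\sqrt{EU^2})\le C\delta$.
\end{lemma}

\begin{lemma}\label{l:nec}
Suppose that $(\D-\|\bx\|^2)/\bar v\cd N(0,1)$ for some positive sequence $\bar v$.
\begin{enumerate}
\item If $n_1\asymp n_2$, then $b\to0$.
\item If $\bar v\asymp v$ and $b=O(1)$, then $a_*/v\to0$.
\item If $\bar v=\sigma$ and $SNR\le M$, then $\beta+b\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}[\bf Proof of Theorem~\ref{t:all}]
For the bound we may assume that $\delta$ is small. As $a_*+m^{-2}\le2\delta v$, Lemma~\ref{l:dec} gives $EU^2=v^2(1+O(\delta^2))$ and $|\D-\|\bx\|^2-U|\le8\delta v$. The bound now follows from Lemma~\ref{l:stein}. Conversely, suppose that $n_1\asymp n_2$ and that the limit is $N(0,1)$. Parts 1 and 2 of Lemma~\ref{l:nec} give $\delta\le b+Ca_*/v\to0$.
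\end{proof}

\subsection{The exact order}

The three lemmas of this subsection concern a sequence of configurations satisfying
\begin{equation}\label{e:S}
SNR\le M,\qquad \beta+b\to0,
\end{equation}
and their conclusions hold far enough along the sequence. Let $q=\|\bP_1\|$. We have $a_i=(n_1^{-1}+n_2^{-1})p_{1i}-\xi_i/n_2$ and $\|\bx\|\le m\sigma\sqrt{Mb}$. The Cauchy--Schwarz inequality also gives $q^4\le\sum_ip_{1i}^3\le m^3\sigma^3\beta$. Hence
\begin{equation}\label{e:basic}
\begin{gathered}
\sigma=\sqrt2\,(n_1^{-1}+n_2^{-1})\,q\,(1+O(\sqrt b)),\qquad q\asymp m\sigma=\frac1{mb},\qquad \|\bx\|\le Cq\sqrt b,\\
\|\bP_1\|+\|\bP_2\|\le C\beta,\qquad m^{-1}\le C\beta b .
\end{gathered}
\end{equation}

Let $X_{ci}$ be independent Poisson variables with means $\lambda_{ci}=n_cp_{ci}$. For $s=(s_1,s_2)$ define
\begin{gather*}
Y_i=\frac{X_{1i}}{n_1}-\frac{X_{2i}}{n_2}-\xi_i,\qquad
Q_i=\frac1\sigma\Big(Y_i^2-\frac{X_{1i}}{n_1^2}-\frac{X_{2i}}{n_2^2}\Big),\qquad L_i=\frac{2\xi_iY_i}\sigma,\\
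F_i=Q_i+L_i,\qquad V_i=\sum_{c=1}^2\frac{s_c(X_{ci}-\lambda_{ci})}{\sqrt{n_c}},\qquad
\Psi(t,s)=\prod_{i=1}^kEe^{\ii(tF_i+V_i)} .
\end{gather*}
Given $\sum_iX_{ci}=n_c$ for $c=1,2$, the array $(X_{ci})$ has the law of $(N_{ci})$, and $\sum_iF_i$ has the law of $W$. Let $\Pi=\{s:|s_c|\le\pi\sqrt{n_c},\ c=1,2\}$. Fourier inversion for the two totals and Stirling's formula give Bartlett's formula
\begin{equation}\label{e:bart}
\phi(t):=Ee^{\ii tW}=\frac{1+O(1/m)}{2\pi}\int_\Pi\Psi(t,s)\,ds .
\end{equation}

\begin{lemma}\label{l:decay}
Under (\ref{e:S}) there are $\kappa>0$ and $T_0\asymp1/(\beta+b)$ such that, for each fixed $N$,
\[
|\Psi(t,s)|\le C_Ne^{-\kappa t^2}(1+|s|)^{-N}\qquad(|t|\le T_0,\ s\in\Pi).
\]
In particular $|\phi(t)|\le Ce^{-\kappa t^2}$ for $|t|\le T_0$.
\end{lemma}

Put $\Delta_0=\beta+\rho+b^2+b\epsilon^2$, so that $\Delta=\Delta_0+be^{-x}$. Under (\ref{e:S}), $\Delta\to0$ by (\ref{e:easy}).

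\begin{lemma}\label{l:exp}
Under (\ref{e:S}) there are $\kappa>0$, $\kappa_0\in(0,1/2)$ and real $\zeta_1,\ldots,\zeta_4$ with $\sum_l|\zeta_l|\asymp\Delta_0$ such that
\[
\phi(t)=e^{-t^2/2}\Big\{1+\sum_{l=1}^4\zeta_l(\ii t)^l\Big\}+O(\Delta_0^{1+\kappa})\qquad\mbox{uniformly for }|t|\le\Delta_0^{-\kappa_0}.
\]
\end{lemma}

When $\Delta$ is of smaller order than $b$, frequencies beyond $T_0$ are needed as well.

\begin{lemma}\label{l:lat}
Assume (\ref{e:S}), $\epsilon\to0$ and $\theta:=\beta/b\to0$.
\begin{enumerate}
\item If $x\ge1$, there is $T_1\asymp1/(b\epsilon^2)$ such that $\int_{T_0}^{T_1}|\phi(t)|\,t^{-1}dt\le Cb\,(e^{-x}+\theta+b)$.
\item If $e^{-x}\ge\theta+b$, there are $t_1\asymp1/b$ and a real $\varphi$ such that $\phi(t_1+t)=e^{\ii\varphi-x-t^2/2}(1+o(1))$ uniformly for $|t|\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}[\bf Proof of Theorem~\ref{t:exact}]
It is enough to show that every sequence of configurations with $SNR\le M$ has a subsequence along which $d_K(W)\asymp\min(1,\Delta)$. If $\beta+b$ is bounded away from $0$ along a subsequence, then so is $\Delta$, and so is $d_K(W)$ by part 3 of Lemma~\ref{l:nec}. We may therefore assume (\ref{e:S}).

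\emph{Upper bound.} Esseen's smoothing inequality states that, for every $T'>0$,
\[
d_K(W)\le C\int_0^{T'}|\phi(t)-e^{-t^2/2}|\,\frac{dt}t+\frac C{T'} .
\]
The integral over $[0,T_0]$ is $O(\Delta_0)$. To see this, use $|\phi(t)-e^{-t^2/2}|\le Ct$ on $[0,\Delta_0]$, which holds because $EW^2\le C$. Then use Lemma~\ref{l:exp} on $[\Delta_0,\Delta_0^{-\kappa_0}]$ and Lemma~\ref{l:decay} on the rest. With $T'=T_0$ we obtain $d_K(W)\le C(\Delta_0+b)$, which suffices if $b=O(\Delta)$. Otherwise $\Delta/b\to0$ along a subsequence, so that $\theta\to0$, $\epsilon\to0$ and $x\to\infty$. Then $T'=T_1$ and part 1 of Lemma~\ref{l:lat} give $d_K(W)\le C\Delta$.

\emph{Lower bound.} Let $f$ be smooth and supported in $[-1,1]$, and let $t_0\ge0$. The function $y\mapsto\int f(t)e^{\ii(t_0+t)y}dt$ has total variation at most $C_f(1+t_0)$. Integration by parts gives
\begin{equation}\label{e:test}
\Big|\int f(t)\big\{\phi(t_0+t)-e^{-(t_0+t)^2/2}\big\}dt\Big|\le C_f(1+t_0)\,d_K(W).
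\end{equation}
The four functions $e^{-t^2/2}(\ii t)^l$ are linearly independent on $[-1,1]$. For each $l$ we can thus fix an $f$ whose integral against the $l$th function is $1$ and against the other three is $0$. Lemma~\ref{l:exp} and (\ref{e:test}) with $t_0=0$ give $|\zeta_l|\le Cd_K(W)+o(\Delta_0)$. Hence $d_K(W)\ge\kappa\Delta_0$, which suffices if $be^{-x}=O(\Delta_0)$.

Otherwise $\Delta_0=o(be^{-x})$ along a subsequence. Then $\theta+b+\epsilon^2=o(e^{-x})$, and part 2 of Lemma~\ref{l:lat} applies. Take $t_0=t_1$ and a fixed nonzero $f\ge0$ in (\ref{e:test}). The Gaussian term is $O(e^{-\kappa/b^2})=o(e^{-x})$, so $d_K(W)\ge\kappa be^{-x}\ge\kappa\Delta/2$.

Under $H_0$ we have $\rho=0$ and $a_i=(n_1^{-1}+n_2^{-1})p_i$, which gives (\ref{e:null}).
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{c:iff}]
For bounded $SNR$ use Theorem~\ref{t:exact} and (\ref{e:easy}). If $n_1\asymp n_2$, then $\delta\le C(\alpha_*+b)\sigma/v$, so the conditions are sufficient by Theorem~\ref{t:all}. Conversely, let $W\cd N(0,1)$. Part 1 of Lemma~\ref{l:nec} gives $b\to0$. If $v/\sigma\to\infty$ along a subsequence, then $\delta\to0$, and $W\sigma/v$ would converge both to $0$ and to $N(0,1)$. So $v\asymp\sigma$, and part 2 gives $\alpha_*\to0$. Now $\delta\to0$, so both $W$ and $W\sigma/v$ converge to $N(0,1)$. This forces $\tau/\sigma\to0$.
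\end{proof}

\section{Examples}\label{s:ex}

We apply the theorems to probability vectors considered by Plunkett and Park (2017).

\begin{itemize}
\item {\bf Example 1:} $p_{1i}=p_{2i}=1/k$. By (\ref{e:null}),
\[
d_K(W)\asymp\min\Big\{1,\ \frac1{\sqrt k}+\frac k{m^2}+\frac{\sqrt k}m\Big(\epsilon^2+e^{-2\pi^2(n_1-n_2)^2/k}\Big)\Big\}.
\]
Normality holds exactly when $k\to\infty$ and $k=o(m^2)$, while Condition 3 requires $k=O(n)$. Let $k\asymp m^{4/3}$. The error has order $m^{-1/3}$ both for $n_2=n_1$ and for $n_2=2n_1$, but it has order $m^{-2/3}$ when
\[
(k\log m)^{1/2}/(\pi\sqrt6)\le n_2-n_1\le m^{5/6}.
\]
No null configuration has an error of smaller order, because $\sum_ip_i^3/\|\bP\|^3\ge\|\bP\|$ in (\ref{e:null}).

\item {\bf Example 2:} $p_{1i}=p_{2i}\propto i^{-\gamma}$ and $n_1\asymp n_2\asymp k$. For $1/3<\gamma<1/2$ the error has order $k^{-3(1/2-\gamma)}$, which is $k^{-0.15}$ for the value $\gamma=0.45$ used in their simulations. For $\gamma>1/2$, $W$ does not converge to $N(0,1)$. This includes $\gamma=1$, which their Remark 1 lists as satisfying Conditions 1--4; in that case $\max_ip_{1i}^2/\|\bP_1\|^2\to6/\pi^2$, so Condition 2 fails.

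\item {\bf Example 3:} $p_{1i}\propto i^{-0.45}$, $\bP_2$ is $\bP_1$ with two fixed entries exchanged, and $n_1\asymp n_2\asymp k$, as in their Experiments 5 and 7. Here $\sigma\asymp k^{-1.5}$ and $\tau\asymp k^{-1.325}$, so $W$ does not converge to $N(0,1)$. With $v$ in place of $\sigma$, Theorem~\ref{t:all} gives normality with error $O(k^{-0.225})$.
\end{itemize}

\section{Concluding Remarks}\label{s:end}

We have found the exact order of the normal approximation to $W$ under all null hypotheses and all alternatives with bounded $SNR$, together with necessary and sufficient conditions for normality. For unbounded $SNR$ we have an upper bound and, when $n_1\asymp n_2$, a criterion for normality, but we do not claim a matching lower bound. The rates concern the deterministic normalizations $\sigma$ and $v$. For the studentized statistic $T$ we have proved convergence only.

\appendix
\section*{Appendix}

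\section{Proofs of Lemmas \ref{l:ratio} and \ref{l:dec}}

For symmetric weights $h_{jl}$, bounding the variances of the two parts of the Hoeffding decomposition by second moments gives
\begin{equation}\label{e:var}
\Var\sum_{j\ne l}h_{jl}1\{I_j=I_l\}\le2\sum_{j\ne l}h_{jl}^2\,\bP_{c(j)}\cdot\bP_{c(l)}+4\sum_{j,i}p_{c(j)i}\Big(\sum_{l\ne j}|h_{jl}|p_{c(l)i}\Big)^2 .
\end{equation}
We also use $\sum_jw_j^2p_{c(j)i}=a_i$ and $\sum_c\|\bP_c\|^2/n_c\le2a_*$. The estimator $\hat\sigma^2$ corresponds to $h_{jl}=2w_j^2w_l^2$. Hence $\Var(\hat\sigma^2/\sigma^2)\le4b^2+16b\beta$, and $\sigma^2-E\hat\sigma^2=2\sum_c\|\bP_c\|^2/n_c^3\le4b\sigma^2$. This proves Lemma~\ref{l:ratio}.

Since $\D=\|\bx+\sum_j\be_j\|^2-\sum_jw_j^2$, we have
\[
\D-\|\bx\|^2-U=\sum_jw_j^2\big(\|\bP_{c(j)}\|^2-2p_{c(j)I_j}\big).
\]
This gives the mean of $\D$ and the bound $4a_*$. Let $\Sigma_c={\rm diag}(\bP_c)-\bP_c\bP_c'$. By orthogonality, $EU^2=\tau^2+2\sum_{j\ne l}w_j^2w_l^2{\rm tr}(\Sigma_{c(j)}\Sigma_{c(l)})$. Moreover
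\[
0\le\bP_c\cdot\bP_{c'}-{\rm tr}(\Sigma_c\Sigma_{c'})\le\sum_i(p_{ci}^2p_{c'i}+p_{ci}p_{c'i}^2).
\]
Therefore $0\le v^2-EU^2\le(2m^{-2}+4a_*)\sum_c\|\bP_c\|^2/n_c$, and Lemma~\ref{l:dec} follows. \qed

\section{Proof of Lemma \ref{l:stein}}

We use the following case of Theorem 4.1 of Zhang (2022). Let $(X,X')$ be exchangeable, let $Z=Z(X)$ have mean $0$ and variance $1$, and put $H=Z(X)-Z(X')$. If $G$ is an antisymmetric function of $(X,X')$ with $E(G|X)=\lambda Z$ and $\lambda>0$, then
\[
d_K(Z)\le E\big|1-(2\lambda)^{-1}E(GH\mid Z)\big|+\lambda^{-1}E\big|E(|G|H\mid Z)\big| .
\]

Let $(I_j')$ be an independent copy of $(I_j)$, and put
\[
{\bf d}_j=w_j({\bf e}_{I_j}-{\bf e}_{I_j'}),\qquad u_j={\bf d}_j\cdot\bx,\qquad y_j={\bf d}_j\cdot\sum_{l\ne j}\be_l .
\]
Replacing $I_j$ by $I_j'$ decreases $U$ by $H_j=2u_j+2y_j$. The variable $G_j=2u_j+y_j$ is antisymmetric in $(I_j,I_j')$, and $\sum_jE(G_j|I_1,\ldots,I_n)=U$. Antisymmetry gives $E\sum_jG_jH_j=2EU^2$ and $E(|G_j|H_j)=0$. Apply the inequality to the pair obtained by resampling a uniformly chosen observation, with $\lambda=1/n$. Writing $\Lambda=\delta v=m^{-2}+p_*/m$, we see that it suffices to prove
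\begin{equation}\label{e:ES}
\Var(S)\le C\Lambda^2v^2\qquad\mbox{for }S=\sum_jG_jH_j\ \mbox{ and }\ S=\sum_j|G_j|H_j .
\end{equation}

Let $R_j=|u_j|+|y_j|$. We have $|u_j|\le2\Lambda$ and $\sum_jEu_j^2=\tau^2/2$. Given $(I_j,I_j')$, the variable $y_j$ is a sum of independent centered terms bounded by $2\Lambda$, with total variance at most $w_j^2(a_{I_j}+a_{I_j'})\le4\Lambda^2$. Consequently
\[
\sum_jE(u_j^2+y_j^2)\le v^2,\qquad\sum_jER_j^4\le C\Lambda^2v^2 .
\]

Obtain $S_l$ from $S$ by deleting the $l$th summand and replacing ${\bf e}_{I_l}$ by $0$ in the others. Then $S_l$ does not depend on $(I_l,I_l')$, so $\Var(S)\le\sum_lE(S-S_l)^2$ by the Efron--Stein inequality. The replacement changes $y_j$ by at most $|w_jw_l|B_{jl}$, where $B_{jl}=1\{I_l\in\{I_j,I_j'\}\}$. Hence
\[
|S-S_l|\le CR_l^2+C|w_l|\sum_{j\ne l}|w_j|B_{jl}(R_j+|w_jw_l|).
\]
Let $R_{jlr}$ be $R_j$ with $\be_l$ and $\be_r$ omitted from $y_j$, so that $R_j\le R_{jlr}+4|w_j|/m$. By the Cauchy--Schwarz inequality,
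\[
(S-S_l)^2\le CR_l^4+Cw_l^2\sum_{j\ne l}\sum_{r\ne l}w_r^2B_{rl}B_{jl}\big(R_{jlr}^2+w_j^2/m^2\big).
\]
For $r\ne j$, integrating out $(I_r,I_r')$ replaces $B_{rl}$ by at most $2p_*$. For $r=j$ we use $B_{rl}\le1$. The resulting weights sum over $r$ to at most $w_j^2+4p_*/m\le4\Lambda$. Since $R_{jlr}$ does not involve $I_l$, we also have $E(B_{jl}R_{jlr}^2)\le4p_*E(u_j^2+y_j^2)$ for every $r$. Finally $\sum_{j\ne l}w_j^2w_l^2EB_{jl}\le\sigma^2$. Thus
\[
\Var(S)\le C\Lambda^2v^2+C\Lambda\,(p_*v^2/m+\sigma^2/m^2),
\]
which proves (\ref{e:ES}). \qed

\section{Proof of Lemma \ref{l:nec}}

1. Suppose that $b\ge\kappa$ along a subsequence. Then $n_c\|\bP_c\|\le n_c^2\sigma=O(1)$, so $E(A_1+A_2+A_3)=O(1)$. By Markov's inequality, $(A_1,A_2,A_3)$ takes some value with probability bounded away from $0$. By (\ref{e:coll}) so does $\D$, which excludes a continuous limit.

2. Lemma~\ref{l:dec} gives uniform integrability. So the means converge to $0$, that is, $\sum_c\|\bP_c\|^2/n_c=o(v)$. Suppose that, along a subsequence, some $p=p_{ci}$ satisfies $p/n_c\ge\kappa_1v$ for a constant $\kappa_1>0$. Then $p\to0$, and $n_cp\ge\kappa_1/b\ge\kappa$. Fix a large $y$ and replace $\bP_c$ by
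\[
\tilde\bP_c=(1-\eta)\bP_c+\eta\,{\bf e}_i,\qquad\eta=y\sqrt{p/n_c}\to0 .
\]
Tildes refer to the new configuration, and the constants below do not depend on $y$. Since $2\eta|\xi_i-\bx\cdot\bP_c|\le y\tau$,
\[
\|\tilde\bx\|^2-\|\bx\|^2\ge\{\kappa_1(1-p)^2y^2-y\}\,v .
\]
Each cell probability is multiplied by at most $1+\eta/p\le Cy$, and $\|\tilde\bx-\bx\|^2\le2y^2a_*$. Therefore
\[
\tilde v^2\le Cy^2\sigma^2+Cy\tau^2+8\tilde a_*\|\tilde\bx-\bx\|^2\le Cy^3v^2 .
\]
By Lemma~\ref{l:dec} and Chebyshev's inequality, for large fixed $y$ the event $\{\D-\|\bx\|^2\ge\kappa_1y^2v/2\}$ eventually has probability at least $1/2$ under the new law. The likelihood ratio has second moment $\{1+\eta^2(1-p)/p\}^{n_c}\le e^{y^2}$. By the Cauchy--Schwarz inequality, the event has probability at least $e^{-y^2}/4$ under the original law. In the limit we obtain $1-\Phi(\kappa y^2)\ge e^{-y^2}/4$, which is false for large $y$.

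3. Here $v\asymp\sigma$ by (\ref{e:easy}). Also $\|\bP_1\|^2\le\sigma/b$ and $\|\bP_2\|\le\|\bP_1\|+\sqrt{M\sigma}$. If $b\to\infty$ along a subsequence, then $EA_3/(n_1n_2)=\bP_1\cdot\bP_2=o(\sigma)$. By (\ref{e:coll}), $W\ge-M-o_p(1)$, a contradiction. So $b=O(1)$, and part 2 gives $\alpha_*\to0$ and $\beta\to0$.

Suppose now that $b\ge\kappa$ along a subsequence. Then $\|\bP_1+\bP_2\|^2=O(\sigma)$, and $n_2/n_1\to\infty$ by part 1. Hence $n_1n_2\sigma\to\infty$, and (\ref{e:var}) gives
\[
\Var(\D-2A_1/n_1^2)\le C\|\bP_1+\bP_2\|^2\{(n_1n_2)^{-1}+a_*\}=o(\sigma^2).
\]
So $W$ is within $o_p(1)$ of a function of $A_1$. Since $EA_1=O(1)$, this excludes a continuous limit as in part 1. \qed

\section{Proof of Lemma \ref{l:decay}}

The variables $Y_i$ and $\sigma Q_i$ are the first and second Poisson multiple integrals of the function $(1/n_1,-1/n_2)$ on a two-point space and of its tensor square. Put
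\[
\nu_{li}=p_{1i}n_1^{1-l}+(-1)^lp_{2i}n_2^{1-l},\qquad\mbox{so that}\quad\nu_{2i}=a_i,\quad|\nu_{li}|\le a_im^{2-l}\quad(l\ge2).
\]
The diagram formula (Last and Penrose, 2017, Chapter 12) states that
\begin{equation}\label{e:diag}
E\{(\sigma Q_i)^rY_i^{r'}\}=\sum\prod_B\nu_{|B|i}.
\end{equation}
The sum is over the partitions of $r$ pairs and $r'$ single points into blocks $B$ of size at least $2$, none of which contains both points of a pair. Let $\rho_i=a_i\xi_i^2/\sigma^2$. We obtain $EQ_i=EQ_iL_i=0$, $EQ_i^2=2\alpha_i^2$, $EL_i^2=4\rho_i$ and, for $2\le r\le6$,
\begin{equation}\label{e:mom}
E|Q_i|^r\le C\alpha_i^2(\alpha_i+b)^{r-2},\qquad E|L_i|^r\le C\rho_i(\alpha_i+b)^{(r-2)/2}.
\end{equation}
Here we used $\xi_i^2\le M\sigma$, and the Cauchy--Schwarz inequality for odd $r$.

\emph{Step 1: one cell.} For $\vartheta\in[-\pi,\pi]^2$ let $V=\sum_c\vartheta_c(X_{ci}-\lambda_{ci})$, $H=EV^2=\sum_c\lambda_{ci}\vartheta_c^2$, $u=t^2\alpha_i^2$ and $\psi=Ee^{\ii(tQ_i+V)}$. We claim that, for some absolute constants $\eta,\kappa\in(0,1)$,
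\begin{equation}\label{e:cell}
|\psi|\le(1+u+H)^{-\kappa}\qquad\mbox{whenever }|t|(\alpha_i+b)\le\eta .
\end{equation}

Increasing $X_{ci}$ by one changes $Q_i$ by $\pm2Y_i/(n_c\sigma)$. Apply the Poisson identity $E(X-\lambda)f(X)=\lambda E\{f(X+1)-f(X)\}$ to $e^{\ii(tQ_i+V)}$ as a function of $X_{ci}$. This gives
\[
|e^{\ii\vartheta_c}-1|\,|\psi|\le\lambda_{ci}^{-1/2}+\frac{2|t|\sqrt{a_i}}{n_c\sigma}\le\lambda_{ci}^{-1/2}(1+2|t|\alpha_i).
\]
Choosing $c$ with $\lambda_{ci}\vartheta_c^2\ge H/2$, we find $|\psi|\le7H^{-1/2}$. This proves (\ref{e:cell}) when $H$ exceeds an absolute constant $H_0$.

Let $H\le H_0$. The factorial moments of the Poisson distribution give
\[
E(Q_ie^{\ii V})=\sigma^{-1}\{p_{1i}(e^{\ii\vartheta_1}-1)-p_{2i}(e^{\ii\vartheta_2}-1)\}^2\,Ee^{\ii V},
\]
which has modulus at most $\alpha_iH$. By (\ref{e:mom}), $t^2E(Q_i^2|V|)\le C\eta\sqrt{uH}$ and $E|tQ_i|^3\le C\eta u$. Expanding $e^{\ii tQ_i}$ to second order and using $|Ee^{\ii V}-1|\le H/2$, we obtain
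\[
\psi=Ee^{\ii V}-u+O(\eta(u+H))=(1-u)Ee^{\ii V}+O(\eta(u+H)).
\]
Since $|Ee^{\ii V}|\le e^{-2H/\pi^2}$, a small enough $\eta$ gives $|\psi|\le1-\kappa(u+H)$. This proves (\ref{e:cell}).

\emph{Step 2: the linear term.} We have $tL_i+V_i=\sum_c\vartheta_{ci}(X_{ci}-\lambda_{ci})$ with $\vartheta_{ci}=s_c/\sqrt{n_c}\pm2t\xi_i/(n_c\sigma)$. Reducing $\vartheta_{ci}$ modulo $2\pi$ does not affect the modulus of the characteristic function. Let $H_i$ be the value of $H$ after the reduction. For $s\in\Pi$ the triangle inequality on the circle gives $\sum_cp_{ci}s_c^2\le2H_i+8t^2\rho_i$. Hence $1+u+\sum_cp_{ci}s_c^2\le(1+u+H_i)^2e^{8t^2\rho_i}$. Whenever $|t|(\alpha_i+b)\le\eta$, (\ref{e:cell}) therefore yields, with a smaller $\kappa$,
\begin{equation}\label{e:cell2}
|Ee^{\ii(tF_i+V_i)}|\le e^{Ct^2\rho_i-\kappa t^2\alpha_i^2}\prod_{c=1}^2(1+p_{ci}s_c^2)^{-\kappa}.
\end{equation}

\emph{Step 3: the product.} Let $G=\{i:\alpha_i\le K\beta\}$. Then $\sum_{i\notin G}\alpha_i^2\le1/K$, and at most $K^{-3}\beta^{-2}$ cells lie outside $G$. By (\ref{e:basic}) and the Cauchy--Schwarz inequality, $\sum_{i\notin G}p_{ci}\le CK^{-3/2}$. Fix $K$ so large that $\sum_G\alpha_i^2\ge1/4$ and $\sum_Gp_{ci}\ge1/2$, and take $T_0=\eta/(K\beta+b)$.

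For fixed $h>0$ we eventually have $p_*\le h$, and then $\log(1+p_{ci}s_c^2)\ge(p_{ci}/h)\log(1+hs_c^2)$ by concavity. Multiplying (\ref{e:cell2}) over $G$ gives
\[
|\Psi(t,s)|\le e^{(C\rho-\kappa/4)t^2}\prod_{c=1}^2(1+hs_c^2)^{-\kappa/(2h)} .
\]
Since $\rho\to0$ and $h$ is arbitrary, the lemma follows. \qed

\section{Proof of Lemma \ref{l:exp}}

Call a quantity \emph{negligible} if its modulus is at most $C\Delta_0^{1+\kappa}(1+|t|+|s|)^C$ for some constants $C$ and $\kappa$. Only finitely many such bounds occur, and their exponents do not depend on $\kappa_0$. We choose $\kappa_0$ so small that all of them are $O(\Delta_0^{1+\kappa})$, with a smaller $\kappa$, for $|t|,|s|\le\Delta_0^{-\kappa_0}$. We work in this region.

Note that $\alpha_*+b\le2\Delta_0^{1/3}$. By (\ref{e:mom}), $\sum_iEQ_i^4=O(\Delta_0)$, while $\sum_iE|Q_i|^5$, $\sum_i\alpha_i^4$ and $\sum_iE|L_i|^r$ for $r=3,4,5$ are negligible. For $r=4,5$ we have $\sum_iE|V_i|^r\le C|s|^r(q^2+1/m)$, which is negligible by (\ref{e:basic}). With $Z_i=tF_i+V_i$, it follows that $\sum_i\{E|Z_i|^5+(EZ_i^2)^2\}$ is negligible. Taylor's formula gives
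\[
\log\Psi(t,s)=\sum_{r=2}^4\frac{\ii^r}{r!}\sum_iEZ_i^r+\mbox{negligible}.
\]

\emph{Second order.} We have
\[
\sum_iEZ_i^2=(1+4\rho)t^2+|s|^2+2t\,\gamma\cdot s,\qquad\gamma_c=(-1)^{c-1}\frac{2\,\bx\cdot\bP_c}{\sigma\sqrt{n_c}} .
\]
Since $\|\bP_c\|^2/(n_c\sigma)\le\|\bP_c\|\le C\beta$, we have $|\gamma|^2\le C\beta$.

\emph{Third order.} Write $\sum_iEZ_i^3=K_3t^3+3tB(s)+B'(t,s)$, where
\[
K_3=\sum_iEF_i^3,\qquad B(s)=\sum_iEF_iV_i^2,\qquad B'(t,s)=\sum_i(3t^2EF_i^2V_i+EV_i^3).
\]
The function $B'$ is odd in $s$. Its square is negligible, because
\[
\Big(\sum EF_i^2V_i\Big)^2\le\sum EF_i^2\,\Big(\sum EF_i^4\sum EV_i^4\Big)^{1/2},\qquad\Big(\sum EV_i^3\Big)^2\le|s|^2\sum EV_i^4 .
\]
The quadratic form $B$ satisfies
\[
B(s)=\frac2\sigma\Big\|\frac{s_1\bP_1}{\sqrt{n_1}}-\frac{s_2\bP_2}{\sqrt{n_2}}\Big\|^2+\sum_c\frac{\gamma_cs_c^2}{\sqrt{n_c}}=O(\beta|s|^2).
\]
By (\ref{e:diag}),
\[
\sigma^3EF_i^3=8a_i^3+4\nu_{3i}^2+24\xi_ia_i\nu_{3i}+24\xi_i^2a_i^2+\sigma^3EL_i^3 .
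\]
Put $\nu=\sigma^{-3}\sum_i\nu_{3i}^2$. We have $\nu_{3i}=(n_1^{-2}-n_2^{-2})p_{1i}+\xi_i/n_2^2$, where $(n_1^{-2}-n_2^{-2})^2q^2/\sigma^3\asymp b\epsilon^2$ and $\|\bx\|^2/(n_2^4\sigma^3)\le Mb^2$. Therefore
\begin{equation}\label{e:nu}
\nu+b^2\asymp b\epsilon^2+b^2 .
\end{equation}
Also $\sigma^{-3}\sum_i\xi_i^2a_i^2\le\alpha_*\rho$ and $\sigma^{-3}\sum_i|\xi_ia_i\nu_{3i}|\le(\alpha_*\rho\nu)^{1/2}$ are negligible. So $K_3=8\beta+4\nu+\mbox{negligible}$.

\emph{Fourth order.} H\"older's inequality shows that $\sum_iEZ_i^4-t^4\sum_iEQ_i^4$ is negligible. In formula (\ref{e:diag}) for $EQ_i^4$, eight partitions have two blocks, and the others contribute $O(\alpha_i^3(\alpha_i+b))$. Hence
\[
\sum_iEZ_i^4=K_4t^4+\mbox{negligible},\qquad K_4=\frac8{\sigma^4}\sum_i\nu_{4i}^2\asymp\frac{q^2}{m^6\sigma^4}\asymp b^2 .
\]

\emph{Integration.} When we exponentiate, the only product of correction terms which is not negligible is the square of $t\,\gamma\cdot s$. So, up to a negligible error, $e^{(t^2+|s|^2)/2}\Psi(t,s)$ equals
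\[
1-\frac{\ii t}2B(s)-2\rho t^2+\frac{t^2(\gamma\cdot s)^2}2+\frac{K_3(\ii t)^3}6+\frac{K_4t^4}{24}-\Big\{t\,\gamma\cdot s+\frac\ii6B'(t,s)\Big\}.
\]
Insert this in (\ref{e:bart}). The disc $|s|\le\Delta_0^{-\kappa_0}$ lies in $\Pi$, since $1/m\le C\Delta_0^{3/2}$. The term in braces is odd in $s$ and integrates to zero. The rest of $\Pi$ contributes $O(\Delta_0^2)$ by Lemma~\ref{l:decay} with $N$ large; the lemma applies because $T_0\ge\kappa\Delta_0^{-1/2}$. We obtain the stated expansion with
\[
\zeta_1=O(\beta),\qquad\zeta_2=2\rho-|\gamma|^2/2=2\rho+O(\beta),\qquad\zeta_3=(8\beta+4\nu)/6,\qquad\zeta_4=K_4/24 .
\]
By (\ref{e:nu}), $\zeta_3+\zeta_4\asymp\beta+b^2+b\epsilon^2$. Together with the formula for $\zeta_2$, this gives $\sum_l|\zeta_l|\asymp\Delta_0$. \qed

\section{Proof of Lemma \ref{l:lat}}

Let ${\bf A}=(A_1,A_2,A_3)$ and $\mu=(n_1^2\|\bP_1\|^2/2,\ n_2^2\|\bP_2\|^2/2,\ n_1n_2\,\bP_1\cdot\bP_2)$. By (\ref{e:basic}),
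\begin{equation}\label{e:mu}
\mu_3\asymp b^{-2},\qquad\mu_c=\tfrac12\mu_3\{1+O(\epsilon+\sqrt b)\}\quad(c=1,2).
\end{equation}
Define $\chi(\omega)=Ee^{\ii\omega\cdot({\bf A}-\mu)}$ and $\Gamma(\omega)=\sum_{l=1}^3\mu_l(e^{\ii\omega_l}-1-\ii\omega_l)$.

\emph{Step 1: the collision counts.} For $\omega\in[-\pi,\pi]^3$ put $y=\sqrt\theta\,|\omega|/b$. We show that
\begin{equation}\label{e:chi}
|\chi(\omega)|\le Ce^{-\kappa|\omega|^2/b^2},\qquad\mbox{and}\qquad\chi(\omega)=e^{\Gamma(\omega)}(1+o(1))\quad\mbox{if }y\to0 .
\end{equation}
Let $\ell_i=\lambda_{1i}+\lambda_{2i}$ and $\vartheta_c=s_c/\sqrt{n_c}$ for $s\in\Pi$. Since $\alpha_i\asymp b\ell_i$ and $1/m\le C\theta b^2$,
\begin{equation}\label{e:ell}
\sum_i\ell_i^2\asymp b^{-2},\qquad\sum_i\ell_i^3\asymp\theta b^{-2},\qquad|\vartheta|\le C\sqrt\theta\,b|s| .
\end{equation}
In the Poisson model let ${\bf A}^{(i)}=\big(\binom{X_{1i}}2,\binom{X_{2i}}2,X_{1i}X_{2i}\big)$, with mean $\mu^{(i)}$, so that $\sum_i\mu^{(i)}=\mu$. Put
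\[
\chi_i=Ee^{\ii\omega\cdot({\bf A}^{(i)}-\mu^{(i)})+\ii V_i},\qquad
\Gamma_i=\sum_c\lambda_{ci}(e^{\ii\vartheta_c}-1-\ii\vartheta_c)+\sum_l\mu^{(i)}_l(e^{\ii\omega_l}-1-\ii\omega_l).
\]

For complex numbers $z_j$ of modulus one, $|\prod z_j-1-\sum(z_j-1)|\le\sum_{j<j'}|z_j-1||z_{j'}-1|$. Apply this with one factor for each collision in cell $i$. There are two or more collisions only if $X_{1i}+X_{2i}\ge3$. So for $\ell_i\le1$,
\[
E\Big|e^{\ii\omega\cdot{\bf A}^{(i)}}-1-\sum_l(e^{\ii\omega_l}-1)A^{(i)}_l\Big|\le C\ell_i^3|\omega|^2 .
\]
Moreover $E(A_l^{(i)}e^{\ii V_i})=\mu_l^{(i)}(1+O(|\vartheta|))Ee^{\ii V_i}$ and $|Ee^{\ii V_i}|\ge e^{-2}$. Hence, if $\ell_i$ is at most a small absolute constant $\ell_0$,
\[
\chi_i=\exp\{\Gamma_i+O(\ell_i^2|\omega||\vartheta|+\ell_i^3|\omega|^2)\}.
\]
If $\ell_i>\ell_0$, then $\Var(A^{(i)}_l)\le C\ell_i^3$, and so $|\chi_i-1|+|\Gamma_i|\le C\ell_i^3(|\omega|^2+|\vartheta|^2)$. Let $J$ be the product of the $\chi_i$ over the cells with $\ell_i>\ell_0$. Then $|J|\le1$, and (\ref{e:ell}) gives $|J-1|\le C(y^2+\theta^2|s|^2)$ and
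\[
\prod_i\chi_i=J\exp\Big\{\Gamma(\omega)+\sum_cn_c(e^{\ii\vartheta_c}-1-\ii\vartheta_c)+O(y^2+y|s|+\theta^2|s|^2)\Big\}.
\]
The sum over $c$ has real part at most $-2|s|^2/\pi^2$, and it tends to $-|s|^2/2$ for fixed $s$. As in (\ref{e:bart}), $\chi(\omega)=(2\pi)^{-1}(1+o(1))\int_\Pi\prod_i\chi_i\,ds$. It follows that $|\chi(\omega)|\le C\exp\{{\rm Re}\,\Gamma(\omega)+Cy^2\}$. Since ${\rm Re}\,\Gamma(\omega)\le-\kappa|\omega|^2/b^2$ and $\theta\to0$, this proves the first part of (\ref{e:chi}). The second part follows by dominated convergence.

\emph{Step 2: the first peaks of $\phi$.} Put
\[
r=\frac{n_2}{n_1},\qquad d=\frac{n_2-n_1}{\sqrt{n_1n_2}},\qquad g=\frac2{n_1n_2\sigma},\qquad{\cal L}=\log\frac1{\theta+b}.
\]
Then $d^2=r+r^{-1}-2$, $d\asymp\epsilon$, $g\asymp b$ and $x=2\pi^2\mu_3d^2\asymp d^2/b^2$. Also $\mu_3g^2\to1/2$ by (\ref{e:basic}). By (\ref{e:coll}), $W=g\,(r,r^{-1},-1)\cdot({\bf A}-\mu)$, so that
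\[
\phi(u/g)=\chi(ur,\,u/r,\,-u).
\]
Since ${\bf A}$ has integer entries, shifting the argument of $\chi$ by a point of $2\pi\mathbb Z^3$ multiplies $\chi$ by a constant of modulus one.

Let $u=2\pi j+w$ with $j\ge1$ fixed, and suppose that $x=O({\cal L})$ and $w=O(b\sqrt{\cal L})$. Then $d=O(b\sqrt{\cal L})$. After subtracting $2\pi j(1,1,-1)$, the argument of $\chi$ becomes
\[
\omega=(w+2\pi jd,\ w-2\pi jd,\ -w)+O(b^2{\cal L}).
\]
Here $y^2=O(\theta{\cal L})\to0$. By (\ref{e:mu}) and ${\cal L}\le\log(1/b)$,
\[
\Gamma(\omega)=-\tfrac14\mu_3(\omega_1^2+\omega_2^2+2\omega_3^2)+o(1)=-\mu_3w^2-j^2x+o(1).
\]
So (\ref{e:chi}) gives, uniformly in such $w$ and with a real $\varphi_j$ not depending on $w$,
\begin{equation}\label{e:peak}
\phi\big((2\pi j+w)/g\big)=\exp\{\ii\varphi_j-j^2x-\mu_3w^2\}(1+o(1)).
\end{equation}
Part 2 follows with $j=1$, $t_1=2\pi/g$ and $w=gt$.

\emph{Step 3: the integral.} Let $x\ge1$ and $T_1=1/(gd^2)$. Then $u=gt$ ranges over a subset of $[\kappa,d^{-2}]$. Write $u=2\pi j+w$ with $|w|\le\pi$, and let $\omega\in[-\pi,\pi]^3$ be congruent to $(ur,u/r,-u)$. Modulo $2\pi$ we have
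\[
\omega_3\equiv-w,\qquad\omega_1+\omega_3\equiv u(r-1),\qquad\omega_1+\omega_2+2\omega_3\equiv ud^2\in[0,1].
\]
Hence $|\omega|\ge\kappa(|w|+\langle j(r-1)\rangle+jd^2)$, where $\langle\cdot\rangle$ is the distance to the nearest integer. Let $E_j$ be the contribution of a given $j$ to the integral in part 1. By (\ref{e:chi}), $E_0=O(b^2)$ and
\[
E_j\le\frac{Cb}j\exp\Big\{-\frac\kappa{b^2}\big(\langle j(r-1)\rangle^2+j^2d^4\big)\Big\}\qquad(j\ge1).
\]

Consider first the $j$ with $j(r-1)>1/2$, and group them by the integer $l\ge1$ nearest to $j(r-1)$. Within a group $j\asymp l/d$, and the points $j(r-1)$ are at least $\kappa b$ apart because $x\ge1$. So the group contributes at most $Cbd\,e^{-\kappa l^2x}$. The sum over $l$ is at most $Cb^2\sqrt x\,e^{-\kappa x}\le Cb^2$.

For the remaining $j\ge1$ we have $\langle j(r-1)\rangle=j(r-1)$, so $E_j\le Cb\,e^{-\kappa_1j^2x}$ for a constant $\kappa_1>0$. If $\kappa_1x\ge{\cal L}$, these terms sum to at most $Cb(\theta+b)$. Suppose that $\kappa_1x<{\cal L}$. The terms with $\kappa_1j^2\ge1$ sum to at most $Cbe^{-x}$. For each of the boundedly many other $j$, split $E_j$ at $|w|=C_1b\sqrt{\cal L}$, where $C_1$ is a large constant. The inner part is at most $Cbe^{-x}$ by (\ref{e:peak}), and the outer part is at most $Cb(\theta+b)$ by (\ref{e:chi}). This proves part 1. \qed

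\end{document}
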